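\documentclass[10pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\date{}

\begin{document}

\begin{flushleft}
{\Large\bf The memory cost of subtractive inhibition: sharp limits for neurons with Poisson excitation}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Inhibition can rescale the firing rate of a neuron (division), or it can silence the responses to weak inputs (subtraction). Modeling studies have proposed many mechanisms for subtraction, among them the slowly inactivating A-type potassium current. We ask what all such mechanisms must have in common.

We consider any causal neuron or circuit that receives its stimulus through a Poisson train of excitatory events. Let $f(r)$ be its output rate at input rate $r$. Define its \emph{memory} $H(r)$ as the largest amount by which past input can change the expected number of later spikes. We prove that $D(f(r)\|f(s))\le H(r)\,D(r\|s)$, where $D(x\|y)=x\log(x/y)-x+y$. We then find the least memory needed to follow a subtractive curve $F$ to within $\eps$ on a compact range of positive rates. Here $F$ vanishes below a threshold $r_0$, and is positive and analytic, with a linear onset, above it. The least memory is $(1+o(1))F(r)\log(F(r)/\eps)/D(r\|r_0)$ as $F(r)/\eps\to\infty$, and it is of order $1/\eps$ at the threshold. A single idealized neuron attains these values at all input rates at once. Division requires no added memory.

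For threshold-linear targets and small $\eps$, an idealized A-type gate with one variable comes within a factor $1.46$ of the smallest peak memory available to any neuron or circuit.

\section*{Author summary}

A neuron that ignores weak stimuli and responds to stronger ones has to tell them apart from a random stream of synaptic events. We show that this task leaves a trace which does not depend on how the neuron is built. The more cleanly weak stimuli are removed, the more the number of spikes in a response must depend on what came before it. We calculate how large this dependence has to be, and construct model neurons in which it is no larger. Scaling all responses by a common factor carries no such cost. This suggests why a potassium current that inactivates slowly is well suited to turning division into subtraction.

\section*{Introduction}

The effect of inhibition on a neuron is usually summarized by a change in its input/output curve. If the firing rate without inhibition is $f_0(r)$, then \emph{divisive} inhibition produces $mf_0(r)$ and \emph{subtractive} inhibition produces $m[f_0(r)-x_0]_+$ with $x_0>0$~\cite[for review]{Silver}. The first operation controls gain. The second changes which stimuli the neuron reports.

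Which operation occurs has been related to shunting conductances~\cite{Holt}, synaptic noise~\cite{Doiron,Chance}, adaptation currents~\cite{Ladenbauer}, and circuit organization~\cite{Wilson}. Goldwyn, Slabe, Travers and Terman~\cite{Goldwyn} found that one ion current can select between the two. In their model, which has Poisson excitation and periodic inhibition, a strong and fast A-type potassium current ($I_A$) makes inhibition subtractive. Their explanation replaces the slow inactivation variable of $I_A$ by its average, which depends on the input rate. In effect, the current keeps a record of past excitation, and the record decides whether the next input is relayed.

In this study, we prove that some such record is necessary, and we determine how large its effect must be. We measure the effect in spikes, so that neurons with different channels, dendrites and surrounding circuits can be compared. Theorem~\ref{thm:ineq} is an inequality between this memory and the input/output curve of any causal system with Poisson excitation. Theorem~\ref{thm:cost} gives the least memory for an analytic subtractive target with a linear onset. It does so up to a constant factor at every input rate in the range considered, and with the exact leading constant wherever the target is large compared with the tolerated error. Theorem~\ref{thm:gate} shows that an idealized form of $I_A$ is close to optimal for threshold-linear targets.

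The lower bounds need no averaging or separation of time scales. They apply directly to the one-compartment and multi-compartment models of~\cite{Goldwyn}.

\section*{Materials and methods}

We work with a general neuron model, for which we prove lower bounds, and with two special models that we use to attain them.

\subsection*{General neuron model}

A trial occupies the interval $[0,T)$. The excitatory input is a finite set $\omega\subset(0,T)$ of event times. A \emph{neuron} assigns to each $\omega$, measurably, a finite measure $A_\omega$ on $[0,T)$. The number $A_\omega(I)$ is the expected number of output spikes in $I$, averaged over inhibition, internal noise and initial conditions. We assume \emph{causality}: the restriction of $A_\omega$ to $[0,t]$ depends only on $\omega\cap(0,t]$.

The input is a Poisson train of rate $r>0$, and $\Prob_r$ and $\E_r$ refer to this rate. The stimulus acts only through $\omega$, that is, $A_\omega$ does not depend on $r$. Inhibition may be periodic, random, feedforward or recurrent. The output rate is
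\[
f_T(r)=\frac1T\,\E_r A[0,T),
\]
which we assume is finite.

\subsection*{Memory}

Suppose that a conditioning train $\omega\subset(0,t]$ is followed by Poisson input of rate $r$. Let $u_r(t,\omega)$ be the expected output in $[t,T)$. The \emph{memory} is
\begin{align}
H_T(r)=\sup_{0\le t<T}\ \sup_{\omega,\omega'\subset(0,t]}\big(u_r(t,\omega)-u_r(t,\omega')\big),
\end{align}
with $H_T(r)=\infty$ if $u_r$ can be infinite. A spike triggered by an input at exactly time $t$ is included in the count.

For a neuron that runs indefinitely, the \emph{long-run} rate is $\lim_{T\to\infty}f_T(r)$, assumed to exist, and the long-run memory is $\sup_T H_T(r)$. We write $(f,H)$ for either the finite-trial pair or the long-run pair. Our lower bounds hold for both. Our constructions of subtractive curves concern the long-run pair.

We compare rates by means of the function
\begin{align}\label{eq:D}
D(x\|y)=x\log\frac xy-x+y=\sup_{\lambda\in\mathbb R}\big\{\lambda x-(e^\lambda-1)y\big\}.
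\end{align}
This is the relative entropy per unit time between Poisson trains of rates $x$ and $y$. The last expression defines it for all $x,y\ge0$. It is lower semicontinuous and homogeneous of degree one, and it increases as either argument moves away from the other.

\subsection*{Subtractive targets}

Fix a compact interval $J\subset(0,\infty)$ and a threshold $r_0$ in its interior. A \emph{subtractive target} is a function
\begin{align}\label{eq:target}
F(r)=q(r)\,[r-r_0]_+,\qquad q \text{ positive and real analytic on } J.
\end{align}
This includes $m[f_0(r)-f_0(r_0)]_+$ whenever $f_0$ is analytic and $f_0'>0$. An example is the dead-time curve $f_0(r)=r/(1+rR)$ used in~\cite{Goldwyn}. A neuron is \emph{$\eps$-accurate} if $|f-F|\le\eps$ on $J$.

\subsection*{Look-back neuron model}

At each input event, a look-back neuron draws fresh random numbers and reads the earlier input backward in time. At a stopping time $\sigma$ of this reading, it accepts or rejects the event. Each accepted event immediately produces $M$ spikes on average, where $M>0$ is fixed. If the reading reaches the start of the trial undecided, either decision is allowed. The acceptance probability and $\E_r\sigma$ are always computed with an infinite Poisson past.

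\subsection*{A-type gate model}

This model has one variable $X\in[0,K]$. It represents the available A-type conductance, in units of the amount inactivated by one excitatory event, so $K$ plays the role of the maximal conductance $g_A$. Between events, inhibition removes inactivation at a constant speed: $X'=c$ while $X<K$. At an excitatory event,
\begin{align}
\text{a spike occurs with probability } m[1-X]_+,\qquad\text{and then } X\to[X-1]_+ .
\end{align}
The factor $m\in(0,1]$ represents the fraction of time during which inhibition permits a spike. Without inhibition ($c=0$, $m=1$) the long-run curve is $f_0(r)=r$. As in~\cite{Goldwyn}, an input is relayed only when little A-type conductance is available. The kinetics differ from theirs, which are of first order.

\section*{Results}

\subsection*{Examples of neurons with little memory}

\paragraph{Divisive inhibition:}
Suppose that inhibition deletes each output spike with probability $1-m$ and has no other effect. Then $A$, $f$ and $H$ are all multiplied by $m$. Thus any curve can be divided exactly with no increase in memory. The simplest case is the gate model with $K=0$, a relay for which $f(r)=mr$ and $H(r)=m$.

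\paragraph{Resetting neurons:}
By a \emph{resetting neuron} we mean an integrate-and-fire neuron whose only state variable is a voltage $V$ that never falls below its reset value. Between inputs, $V$ obeys a scalar differential equation with unique solutions. The equation may contain an inhibitory conductance that is prescribed independently of the excitation. Each input applies a nondecreasing map to $V$. On reaching threshold, the neuron spikes and resets immediately.

Such a neuron has $H\le1$. To see this, run two copies with different conditioning trains up to time $t$, but with the same inhibition and the same later input. Let $n_1,n_2$ count their spikes from time $t$ onward. At time $t$ we have $(n_1,V_1)\le(n_2+1,V_2)$ in lexicographic order. The flow, the jumps and the resets all preserve this order. Hence $n_1\le n_2+1$ at all later times.

\subsection*{Memory limits the contrast between output rates}

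\begin{theorem}\label{thm:ineq}
For every neuron and all distinct input rates $r,s>0$,
\begin{align}\label{eq:main}
D\big(f(r)\,\|\,f(s)\big)\le H(r)\,D(r\|s).
\end{align}
\end{theorem}

The divisive relay gives equality at every pair of rates. Theorem~\ref{thm:gate} will show that Eq~\ref{eq:main} is also asymptotically tight across a subtractive threshold. We first prove a version in discrete time.

\begin{lemma}\label{lem:discrete}
Let $\xi_1,\dots,\xi_n$ be independent under each of two laws $P$ and $Q$. Suppose that the two laws of $\xi_k$ have likelihood ratio $L_k=dP_k/dQ_k>0$, and that $\kappa_k=\E_Q[L_k\log L_k]$ is finite. For $0\le k\le n$, let $a_k\ge0$ be a bounded function of $\xi_1,\dots,\xi_k$. Suppose that
\[
u_k=\E_P[a_k+\dots+a_n\mid\xi_1,\dots,\xi_k]
\]
takes values in an interval of length $H_k$. Then
\[
D\Big(\E_P\sum_k a_k\ \Big\|\ \E_Q\sum_k a_k\Big)\le\sum_{k=1}^n H_k\kappa_k .
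\]
\end{lemma}

The usual change of measure weights the output by $L_1\cdots L_k$, a product that spreads out as $k$ grows. We instead return the weight to a fixed distribution after each step, and show that doing so costs at most $H_k\kappa_k$.

\paragraph{Construction of the weights:}
We work under $Q$. Fix $\theta>0$, and put $z_-=\theta/(1+\theta)$ and $z_+=\theta$. The density $z^{-2}$ on $[z_-,z_+]$ defines a probability law $\nu$. Its mean is $\log(1+\theta)$ and its tail is
\begin{align}\label{eq:tail}
\nu(z>x)=\Big[\frac1x-\frac1{z_+}\Big]_+-\Big[\frac1x-\frac1{z_-}\Big]_+,\qquad x>0.
\end{align}
Let $Z_0$ have law $\nu$ and be independent of the $\xi_k$. Suppose that $Z_{k-1}$ has law $\nu$ and is a function of $Z_0,\xi_1,\dots,\xi_{k-1}$. Then $W_k=Z_{k-1}L_k$ has no atoms. We may therefore define $Z_k$ as a nondecreasing function of $W_k$ that again has law $\nu$. Note that $\E_QW_k=\E_QZ_k$.

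\paragraph{Cost of one step:}
We claim that
\begin{align}\label{eq:step}
\E_Q[W_k-Z_k]_+\le\kappa_k .
\end{align}
For each $x$, one of the events $\{W_k>x\}$ and $\{Z_k>x\}$ contains the other. Hence
\[
\E_Q[W_k-Z_k]_+=\int_0^\infty\big[Q(W_k>x)-Q(Z_k>x)\big]_+\,dx .
\]
For $b>0$ set $G_b(x)=\E_Q[L_k/x-b]_+-[1/x-b]_+$. This is nonnegative by Jensen's inequality. Since $L_k$ is independent of $Z_{k-1}$, Eq~\ref{eq:tail} gives
\[
Q(W_k>x)-Q(Z_k>x)=G_{1/z_+}(x)-G_{1/z_-}(x)\le G_{1/z_+}(x).
\]
The integral $\int_\delta^\infty[y/x-b]_+\,dx$ equals $D(y\|b\delta)$ if $y>b\delta$, and zero otherwise. For $b\delta<1$ it follows that
\[
\int_\delta^\infty G_b(x)\,dx\le\E_QD(L_k\|b\delta)-D(1\|b\delta)=\kappa_k .
\]
Letting $\delta\to0$ proves Eq~\ref{eq:step}.

\paragraph{Proof of Lemma~\ref{lem:discrete}:}
We have $u_{k-1}=a_{k-1}+\E_Q[L_ku_k\mid Z_0,\xi_1,\dots,\xi_{k-1}]$. Multiplying by $Z_{k-1}$ and averaging gives
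\[
\E_Q[Z_{k-1}u_{k-1}]=\E_Q[Z_{k-1}a_{k-1}]+\E_Q[Z_ku_k]+\E_Q[(W_k-Z_k)u_k].
\]
The difference $W_k-Z_k$ has mean zero, and $u_k$ lies in an interval of length $H_k$. By Eq~\ref{eq:step}, the last term is therefore at most $H_k\kappa_k$ in absolute value.

Write $x=\E_P\sum a_k$, $y=\E_Q\sum a_k$ and $B=\sum H_k\kappa_k$. Summing over $k$, with $u_0=x$ and $u_n=a_n$, we obtain
\[
\Big|\,x\log(1+\theta)-\sum_{k=0}^n\E_Q[Z_ka_k]\,\Big|\le B .
\]
Because $a_k\ge0$, the sum lies between $z_-y$ and $z_+y$. Thus $\lambda x-(e^\lambda-1)y\le B$ for both values $\lambda=\pm\log(1+\theta)$. As $\theta>0$ is arbitrary, Eq~\ref{eq:D} gives $D(x\|y)\le B$. \qed

\paragraph{Proof of Theorem~\ref{thm:ineq}:}
By lower semicontinuity it suffices to treat a finite trial. We may assume that $H=H_T(r)$ is finite. Put $\ell(t)=\inf_\omega u_r(t,\omega)$, with $\ell(T)=0$. Output is nonnegative, so $\ell$ is nonincreasing and $u_r\le\ell(0)+H=Tf(r)+H$. After any time, no further input arrives with probability at least $e^{-rT}$. Hence the output from any time until just before the next input is at most $C=e^{rT}(Tf(r)+H)$.

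Divide the trial at the times $t_k=k\Delta$, where $\Delta=T/n$, and let $\xi_k$ be the input in the bin $(t_{k-1},t_k)$. Let $P$ and $Q$ correspond to the rates $r$ and $s$, so that $\kappa_k=\Delta\,D(r\|s)$. We define $a_k=a_k'+a_k''$ as follows.
\begin{itemize}
\item $a_k'$ is the output that would occur in $[t_k,t_{k+1})$ if bin $k+1$ were empty, and $a_n'=0$.
\item If bin $k$ holds exactly one input, at time $\tau$, then $a_k''$ is the output in $[\tau,t_k)$. Otherwise, and for $k=0$, we set $a_k''=0$.
\end{itemize}
By causality, $a_k$ is a function of $\xi_1,\dots,\xi_k$, and $0\le a_k\le2C$.

Consider the error $e_k=|A[t_{k-1},t_k)-a'_{k-1}-a_k''|$. It is zero if bin $k$ is empty, at most $a'_{k-1}$ if the bin holds one input, and at most $C(j+1)$ if it holds $j\ge2$ inputs. For $\rho\in\{r,s\}$, we condition on the earlier bins and find
\[
\E_\rho[e_k\mid\xi_1,\dots,\xi_{k-1}]\le\rho\Delta e^{-\rho\Delta}a'_{k-1}+O(\Delta^2)
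\le\rho\Delta\,\E_\rho\big[A[t_{k-1},t_k)\mid\xi_1,\dots,\xi_{k-1}\big]+O(\Delta^2).
\]
After any history, the expected remaining output is at most $C(1+\rho T)$. The expected sum of the remaining errors is therefore $O(\Delta)$, uniformly in the history. In particular,
\[
\E_\rho\sum_ka_k=Tf(\rho)+O(\Delta),\qquad u_k=a_k''+u_r(t_k,\omega)+O(\Delta).
\]

If bin $k$ holds a single input at $\tau$, then $u_r(\tau,\omega)\ge e^{-r\Delta}(a_k''+u_r(t_k,\omega))$. Otherwise $a_k''=0$. In both cases
\[
\ell(t_k)\le a_k''+u_r(t_k,\omega)\le e^{r\Delta}\big(\ell(t_{k-1})+H\big).
\]
We can thus take $H_k=H+\ell(t_{k-1})-\ell(t_k)+O(\Delta)$, and then $\sum H_k\kappa_k=TH\,D(r\|s)+O(\Delta)$. Apply Lemma~\ref{lem:discrete}, let $\Delta\to0$, and divide by $T$. \qed

\begin{corollary}\label{cor}
Let $m,r_0,\eps>0$.
\begin{enumerate}
\item[(i)] If $f$ is positive and differentiable at $r$, then $rf'(r)^2\le H(r)f(r)$.
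\item[(ii)] If $f$ is within $\eps$ of $m[r-r_0]_+$ at the two rates $r_0$ and $r_1=r_0+8\eps/m$, then $H(r_1)\ge0.238\,m^2r_0/\eps$.
\item[(iii)] For a resetting neuron, the supremum of $|f(r)-m(r-r_0)|$ over $r_0\le r\le(1+2m)r_0$ is at least $0.238\,m^2r_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), divide Eq~\ref{eq:main} by $(r-s)^2$ and let $s\to r$.

For (ii), we have $f(r_1)\ge7\eps$, $f(r_0)\le\eps$ and $D(r_1\|r_0)\le(r_1-r_0)^2/(2r_0)$. Eq~\ref{eq:main} gives the bound with the constant $(7\log7-6)/32>0.238$.

If (iii) failed, then (ii) would apply with some $\eps<0.238\,m^2r_0$, since $r_1$ would lie in the stated interval. This would give $H(r_1)>1$.
\end{proof}

\subsection*{The least memory needed for subtraction}

For a subtractive target $F$, define
\[
B_\eps(r)=\frac{\log\big(2+[r-r_0]_+/\eps\big)}{|r-r_0|+\eps},
\qquad
H^*_\eps(r)=\frac{F(r)\,\log(F(r)/\eps)}{D(r\|r_0)}\quad(r>r_0).
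\]

\begin{theorem}\label{thm:cost}
Let $F$ be as in Eq~\ref{eq:target}. There is a constant $C$, depending only on $q$, $r_0$ and $J$, such that the following hold for all sufficiently small $\eps$.
\begin{enumerate}
\item[(a)] Every $\eps$-accurate neuron satisfies $H(r)\ge B_\eps(r)/C$ for all $r\in J$, and $H(r)\ge(1-o(1))H^*_\eps(r)$.
\item[(b)] There is one $\eps$-accurate look-back neuron that satisfies $H(r)\le CB_\eps(r)$ for all $r\in J$, and $H(r)\le(1+o(1))H^*_\eps(r)$.
\end{enumerate}
Here $o(1)$ tends to zero as $F(r)/\eps\to\infty$, uniformly in $r\in J$ and in the neuron.
\end{theorem}

At a fixed rate above threshold, the cost is therefore logarithmic in $1/\eps$. Within $O(\eps)$ of the threshold it is of order $1/\eps$. Further below, where the neuron is almost silent, it is of order $1/(r_0-r)$.

In the proofs, $\asymp$ denotes equality up to positive factors depending only on $q$, $r_0$ and $J$. On $J$ we have $D(r\|s)\asymp(r-s)^2$ and $F(r)\asymp[r-r_0]_+$.

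\paragraph{Proof of the lower bound:}
Suppose first that $F(r)\ge3\eps$. Theorem~\ref{thm:ineq} with $s=r_0$ gives
\[
H(r)\ge\frac{D(F(r)-\eps\,\|\,\eps)}{D(r\|r_0)}=\frac{D(x-1\|1)}{x\log x}\,H^*_\eps(r),\qquad x=\frac{F(r)}\eps .
\]
The prefactor is continuous and positive for $x\ge3$, and it tends to one as $x\to\infty$. Moreover $H^*_\eps(r)\asymp B_\eps(r)$ in this range. This proves both claims there.

Now suppose that $F(r)<3\eps$, so that $B_\eps(r)\asymp1/(|r-r_0|+\eps)$. Let $r_+=\max J$, let $|J|$ be the length of $J$, and take
\[
s=r_0+\max\Big\{\frac{9\eps}{\min_Jq},\ \frac{r_+-r_0}{|J|}\,|r-r_0|\Big\}.
\]
For small $\eps$ this lies in $J$. We have $F(s)\ge9\eps$ and $F(s)\asymp|r-r_0|+\eps$. Hence $f(s)\ge\frac89F(s)\ge8\eps\ge2f(r)$, which gives
\[
D(f(r)\|f(s))\ge D(\tfrac12\|1)\,f(s)\ge\tfrac89D(\tfrac12\|1)\,F(s).
\]
Since $D(r\|s)=O((|r-r_0|+\eps)^2)$, Theorem~\ref{thm:ineq} completes the proof of (a). \qed

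\subsection*{Analysis of look-back neurons}

To prove (b), we first relate the memory of a look-back neuron to the time it spends reading.

\begin{lemma}\label{lem:lookback}
A look-back neuron with acceptance probability $p(r)$ and $\E_r\sigma<\infty$ has
\[
f(r)=Mr\,p(r),\qquad H(r)\le M(1+r\,\E_r\sigma).
\]
\end{lemma}

\begin{proof}
Seen from one of its own events, the rest of a Poisson train is again Poisson (the Mecke formula). An event at time $t$ is thus accepted with a probability that tends to $p(r)$ as $t\to\infty$. This gives $f$.

Next, couple two conditioning trains up to time $t$ by using the same later input and random numbers. An event at $t+v$ is treated identically in the two copies unless $\sigma\ge v$. The expected number of such events is at most $r\int_0^\infty\Prob_r(\sigma\ge v)\,dv=r\E_r\sigma$. An event at $t$ itself contributes at most $M$ further spikes.
\end{proof}

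\subsubsection*{A random walk that subtracts}

Let $N(v)$ count the inputs met while reading backward for a time $v$. Fix $c>0$, draw $U$ uniformly from $(0,1)$, and set
\[
S(v)=U+N(v)-cv .
\]
Let $\sigma_0$ be the first zero of $S$. Given any stopping time $\sigma_*$, we stop at $\sigma=\min(\sigma_0,\sigma_*)$ and accept if $\sigma_*<\sigma_0$. Write $p(r)$ for the acceptance probability. The \emph{barrier rule} takes $\sigma_*$ to be the first time at which $S>K$, where $K\ge1$.

For $y\neq0$ let $w(y)=1/(1-e^{-y})-1/y$, and let $w(0)=\frac12$. This function is continuous and positive, and $w(y)+w(-y)=1$. For $r\ne c$, let $\gamma=\gamma(r)$ be the nonzero root of $r(1-e^{-\gamma})=c\gamma$, and put $\gamma(c)=0$. Then
\begin{align}\label{eq:gamma}
r-c=c\,\gamma\,w(\gamma).
\end{align}
The likelihood ratio of rate $\rho$ to rate $c$ is $\Lambda_\rho(v)=(\rho/c)^{N(v)}e^{-(\rho-c)v}$. If $\sigma_0<\infty$, then $N(\sigma_0)=c\sigma_0-U$, and so
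\begin{align}\label{eq:ruin}
\Lambda_\rho(\sigma_0)=(c/\rho)^Ue^{-\sigma_0D(c\|\rho)}\le\max(1,c/\rho).
\end{align}

\begin{lemma}\label{lem:walk}
\begin{enumerate}
\item[(a)] For every choice of $\sigma_*$, we have $rp(r)\le[r-c]_++\max(r,c)\,p(c)$. If $\sigma_*$ is no later than the first passage above some barrier, then also $rp(r)\ge[r-c]_+$.
\item[(b)] For the barrier rule there is $K'=K'(r)\in[K,K+1]$ such that
\begin{align}\label{eq:barrier}
rp(r)=\frac{r-c}{1-e^{-\gamma K'}}\quad(r\neq c),\qquad p(c)=\frac1{2K'} .
\end{align}
Moreover,
\begin{align}\label{eq:time}
r\,\E_r\sigma\le\max_{K\le x\le K+1}x\,w(\gamma x)\le K+1 .
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
For $r\ne c$, the process $e^{-\gamma S(v)}$ is a martingale with mean $\E e^{-\gamma U}=c/r$. If $r>c$, then $S\to\infty$, and optional stopping gives $\Prob_r(\sigma_0<\infty)=c/r$. If $r\le c$, then $\sigma_0<\infty$ almost surely. Thus $r\,\Prob_r(\sigma_0=\infty)=[r-c]_+$, which gives the lower bound in (a). Changing measure at $\sigma_0$ and using Eq~\ref{eq:ruin}, we get $\Prob_r(\sigma_*<\sigma_0<\infty)\le\max(1,c/r)\,p(c)$. This gives the upper bound.

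For the barrier rule, $\sigma$ is the exit time from a bounded interval and has finite mean. On rejection $S(\sigma)=0$, and on acceptance $S(\sigma)\in(K,K+1]$. Let $r\neq c$. Optional stopping gives $\E_r[1-e^{-\gamma S(\sigma)}]=(r-c)/r$, which proves Eq~\ref{eq:barrier}. Now put
\[
\varphi(x)=\gamma x-(1-e^{-\gamma x})=x\,w(\gamma x)\cdot\gamma(1-e^{-\gamma x}).
\]
Both factors on the right are nonnegative for $x\ge0$. By Wald's identity and optional stopping,
\[
\gamma(r-c)\,\E_r\sigma=\E_r\varphi(S(\sigma))-\E\varphi(U)\le\max_{K\le x\le K+1}x\,w(\gamma x)\cdot\frac{\gamma(r-c)}r .
\]
As $\gamma(r-c)>0$, this is Eq~\ref{eq:time}. For $r=c$, both statements follow from the martingales $S(v)$ and $S(v)^2-cv$.
\end{proof}

By part (a), the error of the whole curve is controlled by the single number $p(c)$. We are therefore free to accept early at high input rates, provided that acceptance at rate $c$ stays rare.

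\subsubsection*{Construction of an optimal neuron}

\paragraph{The stopping rule:}
Take $c=r_0$ and a small $\eta>0$. For $j\ge1$ define
\[
d_j=\eta e^{\sqrt j},\qquad\rho_j=r_0+d_j,\qquad Y_j=1+j^2e^{\sqrt j}.
\]
For each $j$ with $\rho_j\in J$, let $\sigma_j$ be the first time at which $\Lambda_{\rho_j}\ge Y_j$. Let $\sigma_*$ be the earliest of these times and of the first passage above $K=r_0/\eta$.

\paragraph{Accuracy:}
Let $\alpha_j=\Prob_{r_0}(\sigma_j<\sigma_0)$. We change measure at $\sigma_j$ and apply Lemma~\ref{lem:walk}(a) to $\sigma_j$ alone. This gives
\[
Y_j\alpha_j\le\Prob_{\rho_j}(\sigma_j<\sigma_0)\le d_j/r_0+\alpha_j ,
\]
so $\alpha_j\le\eta/(r_0j^2)$. The barrier contributes at most $\eta/(2r_0)$ to $p(r_0)$. Hence $p(r_0)\le3\eta/r_0$. With $C_1=3r_+/r_0$, Lemma~\ref{lem:walk}(a) now yields
\begin{align}\label{eq:acc}
0\le rp(r)-[r-r_0]_+\le C_1\eta,\qquad r\in J .
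\end{align}

\paragraph{Reading time:}
Let $r\in J$ satisfy $r\ge\rho_1$, and choose $j$ with $\rho_j\le r<\rho_{j+1}$. At rate $r$, the process $\log\Lambda_{\rho_j}$ has drift
\[
r\log(\rho_j/r_0)-d_j\ge D(\rho_j\|r_0).
\]
On acceptance its final value is at most $\log Y_j+\log(r_+/r_0)$, because $\sigma\le\sigma_j$ and its jumps have size $\log(\rho_j/r_0)$. On rejection its final value is at most zero, by Eq~\ref{eq:ruin}. Wald's identity and Eq~\ref{eq:acc} give
\begin{align}\label{eq:above}
r\,\E_r\sigma\le(r-r_0+C_1\eta)\,\frac{\log Y_j+\log(r_+/r_0)}{D(\rho_j\|r_0)} .
\end{align}
For $r<\rho_1$ we use two other bounds. The first follows from Eq~\ref{eq:time}, since we stop no later than the barrier rule. The second is Wald's identity for $S$:
\begin{align}\label{eq:below}
r\,\E_r\sigma\le\frac{r_0}\eta+1,\qquad \E_r\sigma\le\frac1{2(r_0-r)}\quad\text{if } r<r_0 .
\end{align}

\paragraph{The analytic factor:}
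We use the following result of Nacu and Peres~\cite[Theorem 2 and Proposition 21]{NP}. Let $g$ be real analytic on a closed interval $I\subset(0,1)$, with values in $(0,1)$. Then there is a stopping rule that turns independent tosses of a coin of unknown bias $\pi\in I$ into one toss of bias $g(\pi)$. The number of tosses used has exponential tails, uniformly on $I$.

Choose $M>\max_Jq$. Whether a time bin of unit length holds an input is a coin of bias $1-e^{-r}$. By reading such bins backward, the neuron can produce an event of probability $q(r)/M$, in an expected time that is bounded on $J$. If this event fails, the neuron rejects. Otherwise it runs the rule above on the input that precedes those bins, which is a fresh Poisson train. Lemma~\ref{lem:lookback} gives
\begin{align}\label{eq:full}
f(r)=q(r)\,rp(r),\qquad H(r)\le C_2+q(r)\,r\,\E_r\sigma .
\end{align}
Here $p$ and $\sigma$ still refer to the walk, and $C_2$ does not depend on $\eta$ or $r$.

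\paragraph{Proof of the upper bound:}
Take $\eta=\eps/(MC_1)$. By Eqs~\ref{eq:acc} and~\ref{eq:full}, the neuron is $\eps$-accurate.

For $r\ge\rho_1$ we have $d_j\asymp r-r_0$ and $\log Y_j\asymp\log(2+(r-r_0)/\eps)$. The right side of Eq~\ref{eq:above} is then $O(B_\eps(r))$. For $r<\rho_1$, Eq~\ref{eq:below} gives the same bound on $r\E_r\sigma$. Since $B_\eps$ is bounded away from zero on $J$, we obtain $H\le CB_\eps$.

Finally, let $F(r)/\eps\to\infty$. Then $j\to\infty$ and $d_{j+1}/d_j\to1$. The quotient $D(\rho\|r_0)/(\rho-r_0)^2$ extends to a positive continuous function on $J$. Hence, uniformly in $r$,
\[
D(\rho_j\|r_0)\sim D(r\|r_0),\qquad\log Y_j\sim\sqrt j\sim\log(F(r)/\eps),\qquad C_1\eta=o(r-r_0).
\]
Also $H^*_\eps(r)\to\infty$, so $C_2$ is negligible. Eqs~\ref{eq:above} and~\ref{eq:full} give $H(r)\le(1+o(1))H^*_\eps(r)$. This completes the proof of Theorem~\ref{thm:cost}. \qed

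\subsection*{Results for the A-type gate model}

The optimal neuron stores its past input and evaluates many likelihood ratios. If only the peak memory matters, one inactivation variable does nearly as well.

\begin{theorem}\label{thm:gate}
Fix $m\in(0,1]$ and $r_0>0$. In the A-type gate model take $c=r_0+h$, where $h=r_0\log2/(2K)$, and let $K\to\infty$.
\begin{enumerate}
\item[(a)] The error $\eps=\sup_{r>0}|f(r)-m[r-r_0]_+|$ satisfies $\eps\sim mh$, and
\[
\sup_{r>0}H(r)\le m(K+2)\sim\frac{\log2}2\,\frac{m^2r_0}\eps .
\]
\item[(b)] Fix $y\ne0$, and let $r=c(1+y/(2K))$ and $s=c(1-y/(2K))$. Then $f(r)/f(s)\to e^y$, and the ratio of the two sides of Eq~\ref{eq:main} tends to one.
\end{enumerate}
\end{theorem}

Since $(\log2)/2<1.46\times0.238$, part (a) and Corollary~\ref{cor}(ii) show that, for small $\eps$, no neuron of the same accuracy improves on the peak memory of the gate by a factor of $1.46$.

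\paragraph{The gate as a look-back neuron:}
We can implement the firing rule by drawing a uniform $U$, accepting the event if $X<U$ just before it, and taking $M=m$. We follow a condition $X<x$, with $0<x\le K$, backward in time. Across an interval of length $v$ without input, it is equivalent to $X<x-cv$ at the earlier end. Across an input, it is equivalent to $X<x+1$. The condition is false once its right side reaches zero, and true once its right side exceeds $K$. The gate is therefore the barrier rule for the walk $S$. Lemmas~\ref{lem:lookback} and~\ref{lem:walk} give $f(r)=m\,rp(r)$ and $H(r)\le m(K+2)$.

\paragraph{Proof of (a):}
Put $y=\gamma(r)K$. By Eqs~\ref{eq:gamma} and~\ref{eq:barrier}, uniformly for bounded $y$,
\begin{align}\label{eq:knee}
rp(r)=\frac{r_0}{2K}\Big(\frac y{1-e^{-y}}+o(1)\Big),\qquad r-r_0=\frac{r_0}{2K}\big(y+\log2+o(1)\big).
\end{align}
The function $y/(1-e^{-y})-[y+\log2]_+$ increases from $0$ to $\log2$ on $(-\infty,-\log2]$, and then decreases toward $-\log2$. The supremum of $|rp(r)-[r-r_0]_+|$ over $|y|\le3$ is therefore $(1+o(1))h$.

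For $|y|\ge3$ and large $K$, Eqs~\ref{eq:gamma} and~\ref{eq:barrier} and the bound $w<1$ give
\[
0\le rp(r)-[r-c]_+\le\frac cK\,\frac{|y|}{e^{|y|}-1}\le h .
\]
Since also $0\le[r-r_0]_+-[r-c]_+\le h$, we have $|rp(r)-[r-r_0]_+|\le h$ in this range. Thus $\eps\sim mh$.

\paragraph{Proof of (b):}
Here $\gamma(r)K\to y$ and $\gamma(s)K\to-y$. Eq~\ref{eq:knee} gives $f(r)/f(s)\to e^y$, and
\[
D(f(r)\|f(s))\sim f(r)\,(y-1+e^{-y})\sim\frac{mr_0}{2K}\,y^2w(y),\qquad D(r\|s)\sim\frac{r_0y^2}{2K^2}.
\]
Theorem~\ref{thm:ineq} then gives $H(r)\ge(1-o(1))\,mKw(y)$. Lemma~\ref{lem:lookback} and Eq~\ref{eq:time} give $H(r)\le(1+o(1))\,mKw(y)$. \qed

\section*{Discussion}

Under Poisson excitation, the two modes of inhibition make different demands on a neuron. Division can be exact with no added dependence on the past. Subtraction can only be approximate when that dependence is finite, and the dependence must grow as the approximation improves.

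\subsection*{Analysis identifies what any subtractive mechanism must supply}

Corollary~\ref{cor}(i) lets one read a memory requirement from an input/output curve. If the tangent at $r$ has slope $m$ and meets the input axis at $r_0$, then $H(r)\ge mr/(r-r_0)$. The subtractive example in~\cite{Goldwyn} has a threshold near 30~Hz. A curve whose tangent at 33~Hz meets the axis there needs at least eleven times the memory of a divisive relay with the same slope.

Corollary~\ref{cor}(iii) indicates when voltage alone is not enough. For a resetting neuron, the error is at least a fraction $0.238\,m$ of the amount subtracted, $mr_0$. This is no obstacle when many small inputs are summed for each spike, so that $m$ is small. It is an obstacle for a neuron that relays a sizable fraction of its inputs. A variable that survives the spike, such as $I_A$ inactivation, can remove it.

Our results have limits. They assume Poisson excitation, and that inhibition carries no separate information about the stimulus. The neurons that attain the bounds respond instantly and have no refractory period, and we have not shown that Hodgkin--Huxley kinetics can do as well. We have not determined the best constant in the peak memory $m^2r_0/\eps$ for threshold-linear targets, which we place between $0.238$ and $0.347$.

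\subsection*{Relation to previous works}

Earlier accounts of subtractive and divisive inhibition concern particular models or preparations~\cite{Holt,Doiron,Chance,Ladenbauer,Wilson,Goldwyn}. The idea that slow inactivation of $I_A$ creates a threshold in the input rate is due to Goldwyn and colleagues~\cite{Goldwyn}. The knee $y/(1-e^{-y})$ in Eq~\ref{eq:knee} has the form used by Abbott and Chance to describe noisy firing rate curves~\cite{AC}.

The closest mathematical antecedents of Theorem~\ref{thm:ineq} are Wald's bound on the duration of a sequential test~\cite{Wald} and Lorden's bound on the delay in detecting a change~\cite{Lorden71}. These also have the form of a logarithm divided by a relative entropy, but they concern rules that stop. A general neuron never stops, and its state may depend on the whole past. Theorem~\ref{thm:ineq} uses only the effect of that past on mean spike counts. This quantity is the analog of the span of the bias function of a Markov reward process~\cite{Puterman}. Fluctuation--response inequalities~\cite{DS,AE} limit the same sensitivity in terms of output fluctuations. Step-by-step transport arguments go back to Marton~\cite{Marton}. We are not aware of an earlier form of Lemma~\ref{lem:discrete} or of Theorem~\ref{thm:cost}.

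Our constructions use classical tools. The survival probability $1-c/r$ is a ballot formula~\cite{Takacs}, and the passage from the gate to the walk is Siegmund's duality~\cite{Siegmund}. Running one-sided likelihood ratio tests in parallel is standard in sequential analysis~\cite{Lorden73}. Look-back rules are a form of Bernoulli factory~\cite{KO,NP}, and both random walk constructions and costs of order $1/\eps$ are known for linear factories~\cite{NP,Huber}. The variable $K-X$ is a cumulative sum chart with an upper boundary, of the kind studied by Gandy and Lau~\cite{GL,LG}.

\subsection*{Implications for experiments on inhibitory effects}

Memory is defined by an experiment: deliver one of two conditioning trains, continue with a Poisson train, and compare the mean spike counts. If inhibition produces a sharp threshold, then suitable conditioning trains must change the count by at least the amount in Eq~\ref{eq:main}. This includes test rates just below threshold, where the steady response is almost absent. If, in addition, the effect of conditioning on the firing rate at lag $t$ is at most $f_{\max}e^{-t/\tau}$, then $H\le f_{\max}\tau$, and Corollary~\ref{cor}(ii) requires $\tau\ge0.238\,m^2r_0/(f_{\max}\eps)$. A modulatory process that switches a relay neuron from division to accurate subtraction, through $I_A$ or by any other route, must also make its responses depend on recent stimuli.

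\begin{thebibliography}{99}

\bibitem{Silver} Silver RA. Neuronal arithmetic. Nat Rev Neurosci. 2010;11:474--489.

\bibitem{Holt} Holt GR, Koch C. Shunting inhibition does not have a divisive effect on firing rates. Neural Comput. 1997;9:1001--1013.

\bibitem{Doiron} Doiron B, Longtin A, Berman N, Maler L. Subtractive and divisive inhibition: effect of voltage-dependent inhibitory conductances and noise. Neural Comput. 2001;13:227--248.

\bibitem{Chance} Chance FS, Abbott LF, Reyes AD. Gain modulation from background synaptic input. Neuron. 2002;35:773--782.

\bibitem{Ladenbauer} Ladenbauer J, Augustin M, Obermayer K. How adaptation currents change threshold, gain, and variability of neuronal spiking. J Neurophysiol. 2014;111:939--953.

\bibitem{Wilson} Wilson NR, Runyan CA, Wang FL, Sur M. Division and subtraction by distinct cortical inhibitory networks in vivo. Nature. 2012;488:343--348.

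\bibitem{Goldwyn} Goldwyn JH, Slabe BR, Travers JB, Terman D. Gain control with A-type potassium current: $I_A$ as a switch between divisive and subtractive inhibition. arXiv:1802.04794; 2018.

\bibitem{NP} Nacu \c{S}, Peres Y. Fast simulation of new coins from old. Ann Appl Probab. 2005;15:93--115.

\bibitem{AC} Abbott LF, Chance FS. Drivers and modulators from push-pull and balanced synaptic input. Prog Brain Res. 2005;149:147--155.

\bibitem{Wald} Wald A. Sequential Analysis. Wiley; 1947.

\bibitem{Lorden71} Lorden G. Procedures for reacting to a change in distribution. Ann Math Statist. 1971;42:1897--1908.

\bibitem{Puterman} Puterman ML. Markov Decision Processes. Wiley; 1994.

\bibitem{DS} Dechant A, Sasa S. Fluctuation--response inequality out of equilibrium. Proc Natl Acad Sci USA. 2020;117:6430--6436.

\bibitem{AE} Aslyamov T, Esposito M. Dynamical fluctuation-response relations. arXiv:2604.24626; 2026.

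\bibitem{Marton} Marton K. A simple proof of the blowing-up lemma. IEEE Trans Inform Theory. 1986;32:445--446.

\bibitem{Takacs} Tak\'acs L. Combinatorial Methods in the Theory of Stochastic Processes. Wiley; 1967.

\bibitem{Siegmund} Siegmund D. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. Ann Probab. 1976;4:914--924.

\bibitem{Lorden73} Lorden G. Open-ended tests for Koopman--Darmois families. Ann Statist. 1973;1:633--643.

\bibitem{KO} Keane MS, O'Brien GL. A Bernoulli factory. ACM Trans Model Comput Simul. 1994;4:213--219.

\bibitem{Huber} Huber M. Nearly optimal Bernoulli factories for linear functions. Combin Probab Comput. 2016;25:577--591.

\bibitem{GL} Gandy A, Lau FDH. Non-restarting CUSUM charts and control of the false discovery rate. arXiv:1204.4333; 2012.

\bibitem{LG} Lau FDH, Gandy A. Optimality of non-restarting CUSUM charts. arXiv:1205.1937; 2012.

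\end{thebibliography}

\end{document}
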